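# Counting finite and infinite solutions in polarized propositional logic and its Π₁ extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of a sequent is a possibly infinite run of bottom-up proof search that never fails, and an inhabitant is a finite solution. For the focused calculus $\mathsf{LJP}$ of polarized intuitionistic propositional logic, Espírito Santo, Matthes and Pinto proved it decidable whether a sequent has an inhabitant, finitely many inhabitants, a solution, or an infinite solution. We strengthen these four tests to an exact count. Take a sequent and a nondeterministic parity tree automaton that reads solutions without distinguishing variables that stem from the same subformula occurrence. The set of accepted solutions is finite, countably infinite or of the size of the continuum, and its cardinality can be computed in polynomial working space. Computability, without the space bound, extends to first-order sequents whose quantifiers only introduce eigenvariables (Mints' class $\Pi_1$). The four original problems, and countability of the set of solutions, are PSPACE-complete for $\mathsf{LJP}$ and for the propositional system $\mathsf{LJT}$. For the propositional system $\mathsf{LJQ}$, the two problems about inhabitants are PSPACE-complete, whereas existence of a solution and of an infinite solution are decidable in polynomial time.

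## 1 Introduction and Motivation

Bottom-up proof search may go on forever without reaching a sequent to which no rule applies. Coinductive proof search studies the outcomes of such runs together with ordinary proofs. All of them are called *solutions*, and the finite ones are the *inhabitants*. Espírito Santo, Matthes and Pinto [7] developed this approach for $\mathsf{LJP}$, a focused sequent calculus for polarized intuitionistic propositional logic. Their main results [7, Theorems 4.2 and 4.3] decide the four problems listed in the abstract. Through full embeddings, the same problems are decided for the intuitionistic calculi $\mathsf{LJT}$ and $\mathsf{LJQ}$.

These tests say little about the number of solutions. A sequent with one solution and a sequent with continuum many may receive the same four answers. The final remarks of [7] leave three matters for later: counting, complexity, and fragments of first-order logic. We treat the three together.

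Our main result is that the cardinality of the set of solutions is computable, even under a constraint given by a parity tree automaton. The automaton reads the *skeleton* of a solution, in which variables with the same origin are identified, but the objects counted are the solutions themselves. This holds for all first-order $\Pi_1$ sequents (Theorem 4.1). For propositional sequents, polynomial working space suffices, with the automaton as part of the input (Theorem 5.1). The four problems of [7] arise from three fixed automata with at most two states. Adding lower bounds and a separate analysis of $\mathsf{LJQ}$ gives the following picture for the propositional systems.

| | has an inhabitant | finitely many inhabitants | has a solution | has an infinite solution |
|---|---|---|---|---|
| $\mathsf{LJP}$, $\mathsf{LJT}$ | PSPACE-complete | PSPACE-complete | PSPACE-complete | PSPACE-complete |
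| $\mathsf{LJQ}$ | PSPACE-complete | PSPACE-complete | in P | in P |

The obstacle to counting is that the number of available variables is unbounded, so solutions are not given as a regular tree language. Skeletons do form one, but a single infinite skeleton may stand for continuum many solutions. In the presence of quantifiers, the choices of variables also constrain one another. We show that it is enough to remember one bit, a *colour*, of each variable. A well-quasi-order argument extracts a binary tree of choices from any uncountable set of accepted solutions. A combinatorial lemma then colours the variables so that enough of these choices are visible to a finite automaton.

**Comparison with earlier work.** Counting finite propositional proofs goes back to Ben-Yelles (see [9]), and was developed further in [20, 3, 6]. PSPACE-completeness of intuitionistic provability is due to Statman [16]. For implicational logic, Hirokawa [10] proved the same for the existence of infinitely many normal proofs, and Alves and Broda [1] gave a general scheme of polynomial-space algorithms. Mints [12] decided $\Pi_1$ provability. Dowek and Jiang [4] described the finite normal proofs in its $(\forall,\supset)$ fragment by a grammar of schemes. None of these works counts infinite solutions.

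On the side of automata, Niwiński [13] determined the cardinalities of regular languages of infinite trees. Our criterion for uncountability is modelled on his. The additional work consists in making such a criterion apply to solutions with their variables.

**Plan of the paper.** Section 2 recalls the calculus and adds quantifiers. Section 3 builds a finite automaton for coloured solutions. Section 4 proves the counting theorem, and Section 5 gives the propositional complexity bounds. Section 6 treats $\mathsf{LJT}$ and $\mathsf{LJQ}$, and Section 7 concludes. An appendix checks that our notion of solution agrees with that of [7].

## 2 Background on the system LJP and its extension by quantifiers

**Formulas.** We recall $\mathsf{LJP}$ from [7] and add quantifiers at once. Let $a$ range over first-order atomic formulas. Function symbols are allowed, and there is no built-in equality. Negative, composite negative and positive formulas are given by

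$$N::=a^-\mid C,\qquad C::={\uparrow}P\mid P\supset N\mid N\wedge N\mid\forall\alpha.N,\qquad P::=a^+\mid{\downarrow}N\mid\bot\mid P\vee P\mid\exists\alpha.P .$$

Left formulas are $L::=a^+\mid N$, right formulas are $R::=a^-\mid P$, and $A$ denotes any formula. Put ${\Downarrow}a^+=a^+$ and ${\Downarrow}N={\downarrow}N$. A context $\Gamma$ is a finite set of declarations $x:L$ of distinct variables. Sequents have five forms:

$$\Gamma\vdash[P],\qquad\Gamma\Longrightarrow N,\qquad\Gamma[N]\vdash R,\qquad\Gamma\mid P\Longrightarrow A,\qquad\Gamma\vdash A .$$

The last formula of a sequent is *asserted*, and the others are *assumed*. Immediate subformulas inherit this status, except that the antecedent of an implication takes the opposite one. A sequent is $\Pi_1$ if all its universal subformula occurrences are asserted and all its existential ones are assumed. The sequents of $\mathsf{LJP}$ are the propositional ones.

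**Proof system.** Figure 1 gives the rules, read bottom-up. All rows but the last two are the rules of $\mathsf{LJP}$. The rules preserve the status of formulas, so a search from a $\Pi_1$ sequent never calls for a rule that instantiates a quantifier by an arbitrary term.

*Figure 1: Rules for $\Pi_1$ sequents ($i\in\{1,2\}$).*

| conclusion | constructor | premises |
|---|---|---|
| $\Gamma\vdash[a^+]$ | $x$, where $(x:a^+)\in\Gamma$ | none |
| $\Gamma\vdash[{\downarrow}N]$ | $\mathsf{thunk}$ | $\Gamma\Longrightarrow N$ |
| $\Gamma\vdash[P_1\vee P_2]$ | $\mathsf{in}_i$ | $\Gamma\vdash[P_i]$ |
| $\Gamma\Longrightarrow a^-$ | $\ulcorner\cdot\urcorner$ | $\Gamma\vdash a^-$ |
| $\Gamma\Longrightarrow{\uparrow}P$ | $\lceil\cdot\rceil$ | $\Gamma\vdash P$ |
| $\Gamma\Longrightarrow P\supset N$ | $\lambda$ | $\Gamma\mid P\Longrightarrow N$ |
| $\Gamma\Longrightarrow N_1\wedge N_2$ | $\langle\cdot,\cdot\rangle$ | $\Gamma\Longrightarrow N_1$ and $\Gamma\Longrightarrow N_2$ |
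| $\Gamma[a^-]\vdash a^-$ | $\mathsf{nil}$ | none |
| $\Gamma[{\uparrow}P]\vdash R$ | $\mathsf{cothunk}$ | $\Gamma\mid P\Longrightarrow R$ |
| $\Gamma[P\supset N]\vdash R$ | $\cdot::\cdot$ | $\Gamma\vdash[P]$ and $\Gamma[N]\vdash R$ |
| $\Gamma[N_1\wedge N_2]\vdash R$ | $i::\cdot$ | $\Gamma[N_i]\vdash R$ |
| $\Gamma\mid{\Downarrow}L\Longrightarrow A$ | $x^L.\cdot$, with $x$ fresh | $\Gamma,x:L\vdash A$ |
| $\Gamma\mid\bot\Longrightarrow A$ | $\mathsf{abort}$ | none |
| $\Gamma\mid P_1\vee P_2\Longrightarrow A$ | $[\cdot,\cdot]$ | $\Gamma\mid P_1\Longrightarrow A$ and $\Gamma\mid P_2\Longrightarrow A$ |
| $\Gamma\vdash C$ | $\mathsf{dlv}$ | $\Gamma\Longrightarrow C$ |
| $\Gamma\vdash P$ | $\mathsf{ret}$ | $\Gamma\vdash[P]$ |
| $\Gamma\vdash R$ | $\mathsf{coret}(x,\cdot)$, where $(x:N)\in\Gamma$ | $\Gamma[N]\vdash R$ |
| $\Gamma\Longrightarrow\forall\alpha.N$ | $\Lambda\beta.\cdot$, with $\beta$ fresh | $\Gamma\Longrightarrow N[\beta/\alpha]$ |
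| $\Gamma\mid\exists\alpha.P\Longrightarrow A$ | $\beta.\cdot$, with $\beta$ fresh | $\Gamma\mid P[\beta/\alpha]\Longrightarrow A$ |

**Solutions.** In order to count modulo renaming of bound variables, we fix their names. A context with $k$ declarations declares $x_1,\dots,x_k$, and its fresh variable is $x_{k+1}$. Eigenvariables come from a separate supply and are numbered in their order of creation along a branch.

A *move* of $\sigma$ is a rule instance with conclusion $\sigma$. The moves $x$ and $\mathsf{coret}(x,\cdot)$ *use* $x$, and the move $x^L.\cdot$ *binds* $x$. A sequent with $k$ declarations has at most $k+2$ moves.

A *solution* of $\sigma$ is a finite or infinite tree with a move of $\sigma$ at its root and a solution of each premise below it. For $\mathsf{LJP}$ this is the notion of [7]; see the appendix. We write $T|_u$ for the subtree of $T$ at the node $u$, and $\sigma_u$ for the sequent it solves. A *clash* of two solutions of the same sequent is a node at which their moves differ, although they agree at all its proper ancestors. Distinct solutions have a clash.

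**Skeletons and automata.** Fix a $\Pi_1$ sequent $\sigma_0$. Let $O$ be its set of subformula occurrences, and let $n=|O|$. Every formula met in the search descends from an element of $O$, its *origin*. The *label* of a move records:

- its row in Figure 1, with the index $i$ if there is one;
- the origins of the formulas of its conclusion that lie outside the context;
- the origin of the formula of the variable used, if there is one.

There are polynomially many labels. Distinct moves of one sequent have distinct labels or use distinct variables. The *skeleton* of a solution is its tree of labels.

Also fix a nondeterministic parity tree automaton $\mathcal A=(Q,q_0,\Delta,\Omega)$ over the labels. Its transitions are tuples $(q,\ell,q_1,\dots,q_k)$, where $k\le2$ is the number of premises of $\ell$. A run assigns states to nodes and follows a transition at every node, including the leaves. It is accepting if, on each infinite branch, the greatest priority $\Omega(q)$ seen infinitely often is even.

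Let $\mathrm{Sol}(\sigma,q)$ be the set of solutions of $\sigma$ whose skeleton has an accepting run from $q$. The set we want to count is

$$\mathcal E:=\mathrm{Sol}(\sigma_0,q_0).$$

We shall use the fact that nonemptiness of such automata is decidable in NP [5].

**Example 2.1.** If $\mathcal A$ has one state and all transitions, then $\mathcal E$ is the set of all solutions when the priority is $0$. By König's lemma, it is the set of inhabitants when the priority is $1$. An automaton with two states that guesses an infinite branch selects the infinite solutions.

In examples we write unpolarized formulas for their negative polarizations, in which atoms are negative and $A\supset B$ becomes ${\downarrow}A\supset B$. Solutions are then possibly infinite $\eta$-long normal $\lambda$-terms.

**Example 2.2.** Consider the sequent

$$g:\bigl(\forall\alpha.\,(a(\alpha)\supset(a(\alpha)\supset d\supset b)\supset b)\bigr)\supset d\ \vdash\ d .$$

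Its solutions have the form $g(\Lambda\alpha.\lambda x.\lambda f.\,f'\,x'\,(g(\cdots)))$. If $b$ is an atom in which $\alpha$ occurs, then $f'=f$ and $x'=x$ are forced, and there is one solution. If $b$ is nullary, then $f'$ may be any of the variables $f$ bound so far, and $x'$ must be the variable bound together with it. There are then $2^{\aleph_0}$ solutions. In both cases there is exactly one skeleton, and the four problems of [7] have the same answers.

## 3 A finitary representation of coloured solutions

### 3.1 Colours and apartness

A *coloured sequent* gives each declared variable a colour in $\{0,1\}$. A coloured move also chooses the colour of the variable it binds, if there is one. Its *coloured label* is its label together with the colour of the variable bound or used. This defines coloured solutions and coloured skeletons.

In particular, a *colouring* $\kappa:\{x_1,x_2,\dots\}\to\{0,1\}$ colours all sequents and solutions. We write $\mathrm{sk}_\kappa(T)$ for the resulting coloured skeleton of $T$.

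A difference in the colour chosen at a binder is no evidence that two solutions differ. This motivates the following definition.

**Definition 3.1 (Apartness).** Two coloured labels *conflict* if their underlying labels differ, or if both use a variable and the two colours differ. Two trees of coloured labels are *apart at $u$* if their labels conflict at $u$ and are equal at all proper ancestors of $u$. They are *apart* if this holds for some $u$.

The *support* of a clash is empty if the two labels differ. Otherwise it is the set of the two variables used. A colouring *separates* a set of variables if the set is empty or contains both colours.

**Lemma 3.1.**

1. If two coloured solutions of one coloured sequent have coloured skeletons apart at $u$, then the underlying solutions differ at $u$ or at an ancestor of $u$.
2. If $\kappa$ separates the support of a clash $u$ of $T$ and $T'$, then $\mathrm{sk}_\kappa(T)$ and $\mathrm{sk}_\kappa(T')$ are apart at $u$. In particular, any two distinct solutions of a sequent are made apart by some colouring.

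*Proof.* (1) Suppose the underlying moves agree along the path to $u$, including $u$. The colours chosen above $u$ also agree. Hence the same move is made at $u$ from the same coloured sequent, and there is no conflict.

(2) Equal moves receive equal coloured labels above $u$, and separation gives a conflict at $u$. ∎

### 3.2 Sequents as diagrams

We arrange eigenvariables in a tree of bounded height. This is a variant of the bracketed contexts of [4] and of the tree-shaped memory of [14]. Assume that the quantifiers of $\sigma_0$ bind distinct variables, none of which is free in $\sigma_0$.

**Definition 3.2 (Diagrams).** A *diagram* is a finite rooted unordered tree whose other nodes are of three kinds:

- *eigenvariable nodes*, labelled by quantifier occurrences in $O$;
- *declaration leaves*, labelled by assumed occurrences of left formulas, and also by colours in the coloured case;
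- one or two *active leaves*, which fill the places outside the context in one of the five sequent forms. Each is labelled by its place and by an occurrence of the polarity and status required there.

The parent of a node with occurrence $o$ is an eigenvariable node labelled by the innermost quantifier that properly encloses $o$. If there is no such quantifier, the parent is the root.

A leaf denotes its occurrence, with the variables of the enclosing quantifiers replaced by the corresponding ancestors. A diagram therefore denotes a sequent. The diagram of $\sigma_0$ has all its leaves directly below the root.

A move replaces the active leaves and keeps all other nodes. Each new leaf, whether active or a declaration, is attached to the parent of the leaf from which its formula comes. For $\mathsf{coret}$, the new formula in focus comes from the declaration used. The quantifier rules are the only exception: they attach a new eigenvariable node to that parent and put the leaf for the body below it. These operations implement Figure 1. From now on every sequent carries its diagram, and we identify the two.

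A *homomorphism* of diagrams preserves the root, the labels and the parent relation. For coloured diagrams, $\sigma\preceq\tau$ means that there is a homomorphism from $\sigma$ to $\tau$. For uncoloured diagrams, $\sigma\sqsubseteq\tau$ means that there is an injective one.

**Lemma 3.2 (Simulation).** Let $h:\sigma\to\tau$ be a homomorphism between two coloured or two uncoloured diagrams. Each move of $\sigma$ has an *image*, a move of $\tau$ with the same coloured or uncoloured label, and $h$ induces homomorphisms between corresponding premises. If $h$ is injective, then so are the induced homomorphisms, and distinct moves have distinct images.

*Proof.* The active leaves of $\sigma$ and $\tau$ have the same labels. Apply the same rule, using $h(x)$ in place of $x$ and choosing the same colour at a binder.

Applicability depends only on labels, except in the rules $x$ and $\mathsf{nil}$, which require two atoms to be equal. The map $h$ induces a substitution of eigenvariables that sends the formula at each leaf to the formula at its image. Equality of atoms is therefore preserved.

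The premises arise by attaching equally labelled new nodes at corresponding places. Mapping new nodes to new nodes gives the induced homomorphisms and preserves injectivity. Finally, distinct moves differ in their labels or in the variables used, and an injective $h$ preserves either difference. ∎

A diagram is *reduced* if no two sibling subtrees are isomorphic. Let $\mathrm{red}\,\sigma$ be obtained by working upwards from the leaves and keeping one subtree from each isomorphism class of siblings. Active leaves survive, since their labels are unique.

**Lemma 3.3.**

1. We have $\sigma\preceq\mathrm{red}\,\sigma\preceq\sigma$. Up to isomorphism there are finitely many reduced coloured diagrams, and they can be listed effectively.
2. Every infinite sequence of uncoloured diagrams has an infinite $\sqsubseteq$-increasing subsequence.

*Proof.* Each reduction step admits a collapsing map in one direction and an inclusion in the other. There are finitely many node labels, and heights are at most $n+1$. A reduced tree is determined by its root label and a set of reduced trees of smaller height, which gives (1) by induction.

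For (2), use induction on height and Higman's lemma [8]: finite multisets over a well-quasi-order are well-quasi-ordered by injective domination. ∎

### 3.3 The automaton $\mathcal B$

The states of $\mathcal B$ are the pairs $(\rho,q)$ of a reduced coloured diagram and a state of $\mathcal A$. The priority of $(\rho,q)$ is $\Omega(q)$. There is a transition

$$\bigl((\rho,q),\ \lambda,\ (\mathrm{red}\,\rho_1,q_1),\dots,(\mathrm{red}\,\rho_k,q_k)\bigr)$$

whenever $\rho$ has a coloured move with coloured label $\lambda$ and premises $\rho_1,\dots,\rho_k$, and $(q,\ell,q_1,\dots,q_k)\in\Delta$ for the label $\ell$ underlying $\lambda$. The initial states are the pairs $(\mathrm{red}\,\sigma_0,q_0)$, for all ways of colouring $\sigma_0$. Let $K(s)$ be the language accepted from the state $s$.

**Lemma 3.4 (Transfer).** Let $\sigma$ and $\rho$ be coloured, with $\rho$ reduced.

1. Suppose $\sigma\preceq\rho$. Let $T$ be a coloured solution of $\sigma$, and $r$ an accepting run of $\mathcal A$ on its skeleton. Then $\mathcal B$ has an accepting run on its coloured skeleton with states $(\rho_u,r(u))$, where $\rho_u=\rho$ at the root and $\sigma_u\preceq\rho_u$ everywhere.
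2. Suppose $\rho\preceq\sigma$. Every accepting run of $\mathcal B$ with states $(\rho_u,q_u)$ and with $\rho$ at the root reads the coloured skeleton of some coloured solution of $\sigma$ for which $\rho_u\preceq\sigma_u$ everywhere. The states $q_u$ form an accepting run of $\mathcal A$ on its skeleton.

In particular, $\mathrm{Sol}(\sigma,q)\ne\emptyset$ iff $K(\mathrm{red}\,\sigma,q)\ne\emptyset$.

*Proof.* Construct the run, or the solution, from the root downwards. At each node take the image of the given move under Lemma 3.2. Compose the induced homomorphisms with those of Lemma 3.3(1). Priorities are unchanged. ∎

The following notions apply to any parity automaton over coloured labels. A state is *live* if its language is nonempty. A transition is live if all its targets are. Write $s\mathrel{\#}s'$ if some tree of $K(s)$ is apart from some tree of $K(s')$.

The *state graph* has an edge from the source of each live transition to each of its targets. The *pair graph* has an edge $(s,s')\to(s_i,s_i')$ whenever $s$ and $s'$ have live transitions with the same coloured label and with $i$-th targets $s_i$ and $s_i'$. A pair is *terminal* if its two states have live transitions with conflicting labels.

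**Lemma 3.5.** Some trees of $K(s)$ and $K(s')$ are apart at a node of depth $d$ iff the pair graph has a path of length $d$ from $(s,s')$ to a terminal pair. Moreover, if $s$ reaches $s'$ in the state graph and $s'\mathrel{\#}s'$, then $s\mathrel{\#}s$.

*Proof.* Given the trees, follow two accepting runs to the node of conflict. Given the path, follow its transitions and fill all remaining children with accepted trees. A finite initial path does not affect acceptance. For the last claim, a path from $s$ to $s'$ gives a path from $(s,s)$ to $(s',s')$. ∎

A state of $\mathcal B$ is *useful* if the state graph reaches it from a live initial state. Equivalently, it occurs in an accepting run from an initial state. Liveness, usefulness and $\#$ are all decidable.

## 4 Counting solutions

Let $H$ be a number such that every path with $H$ edges in the state graph or in the pair graph of $\mathcal B$ repeats a vertex. The square of the number of states will do.

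### 4.1 Finitely many solutions

A *$d$-prefix* for $\sigma$ is a partial tree of moves starting at $\sigma$, in which moves have been chosen exactly at the nodes of depth less than $d$. For each $d$ there are finitely many.

**Proposition 4.1 (Finiteness).** The set $\mathcal E$ is infinite iff

> (I) some useful state $s$ lies on a cycle of the state graph and satisfies $s\mathrel{\#}s$.

If $\mathcal E$ is finite, its members have pairwise distinct $2H$-prefixes.

*Proof.* Assume (I), with $s=(\rho,q)$, and let $d$ be arbitrary. Going round the cycle gives an accepting run from an initial state that has $s$ at a node $u$ of depth at least $d$. Lemma 3.4(2) gives a coloured member $T$ of $\mathcal E$ with $\rho\preceq\sigma_u$, and an accepting run of $\mathcal A$ with $q$ at $u$.

Apply Lemma 3.4(2) at $\sigma_u$ to two apart trees of $K(s)$. By Lemma 3.1(1), this yields two distinct members of $\mathrm{Sol}(\sigma_u,q)$. Grafting them at $u$ gives distinct members of $\mathcal E$ with the same $d$-prefix. As $d$ is arbitrary, $\mathcal E$ is infinite.

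Now assume that (I) fails. We claim that, for $T\in\mathcal E$ with accepting run $r$ and for $u$ of depth $H$,

$$\mathrm{Sol}(\sigma_u,r(u))=\{T|_u\}.\tag{$*$}$$

Otherwise choose a colouring $\kappa$ that makes two members of this set apart. Transfer $r$ to a run of $\mathcal B$ on $\mathrm{sk}_\kappa(T)$ from an initial state. Its state $s=(\rho,r(u))$ at $u$ satisfies $\sigma_u\preceq\rho$, so Lemma 3.4(1) gives $s\mathrel{\#}s$. Some state repeats on the path to $u$. By Lemma 3.5 that state witnesses (I), a contradiction.

Suppose that distinct $T,T'\in\mathcal E$ have the same $H$-prefix. Then $T|_u\ne T'|_u$ for some $u$ of depth $H$, and both solve the same sequent $\sigma_u$. Let $q,q'$ be the states at $u$ in accepting runs on $T,T'$. Choose a colouring that makes the two subtrees apart, and let $\rho=\mathrm{red}\,\sigma_u$ under this colouring. Then $(\rho,q)\mathrel{\#}(\rho,q')$.

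A shortest path in Lemma 3.5 gives trees of $K(\rho,q)$ and $K(\rho,q')$ that are apart at depth less than $H$. Transferring them back gives members of $\mathrm{Sol}(\sigma_u,q)$ and $\mathrm{Sol}(\sigma_u,q')$ that differ at depth less than $H$. By $(*)$, these are $T|_u$ and $T'|_u$. Hence $T$ and $T'$ have distinct $2H$-prefixes, and $\mathcal E$ is finite. ∎

It remains to count prefixes without counting one of them several times because it has several runs. The *profile* of a prefix for $\sigma$ is the set of all $q$ such that some member of $\mathrm{Sol}(\sigma,q)$ extends it. Let $c_d(\sigma,X)$ be the number of $d$-prefixes for $\sigma$ with profile $X\subseteq Q$. For a move $\mu$ with label $\ell$ and premises $\sigma^\mu_1,\dots,\sigma^\mu_k$, put

$$\delta_\mu(X_1,\dots,X_k)=\{q\mid (q,\ell,q_1,\dots,q_k)\in\Delta\text{ for some }q_1\in X_1,\dots,q_k\in X_k\}.$$

**Lemma 4.1.** The number $c_0(\sigma,X)$ is $1$ if $X=\{q\mid\mathrm{Sol}(\sigma,q)\ne\emptyset\}$, and $0$ otherwise. Further,

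$$c_{d+1}(\sigma,X)=\sum_{\mu\text{ a move of }\sigma}\ \ \sum_{\delta_\mu(X_1,\dots,X_k)=X}\ \ \prod_{i=1}^k c_d(\sigma_i^\mu,X_i).$$

If $\mathcal E$ is finite, then $|\mathcal E|=\sum_{X\ni q_0}c_{2H}(\sigma_0,X)$.

*Proof.* There is one $0$-prefix. A $(d+1)$-prefix consists of a move $\mu$ and a $d$-prefix for each premise. These can be completed independently, so its profile is $\delta_\mu$ applied to their profiles. The last sum counts the $2H$-prefixes of members of $\mathcal E$, and Proposition 4.1 applies. ∎

### 4.2 Uncountably many solutions

We shall twice use the following *splicing* construction. Take an infinite sequence of accepting runs whose root states all have the same even priority $p$. Suppose each run has a chosen node, other than the root, which carries the root state of the next run and is reached without meeting a priority above $p$. Replace the subtree at each chosen node by the next tree and run. The limit run is accepting. Indeed, an infinite branch either eventually stays within one piece, or passes all the chosen nodes and has greatest recurring priority $p$.

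**Definition 4.1 (Forks).** A *fork* at $(\sigma,q)$, where $\Omega(q)$ is even, consists of two solutions $T_0,T_1$ of $\sigma$, accepting runs $r_0,r_1$ on their skeletons from $q$, a clash $u$, and nodes $v_i$ of $T_i$ of greater depth than $u$. For $i=0,1$ we require that:

- $r_i(v_i)=q$, and no priority above $\Omega(q)$ occurs on the path to $v_i$;
- $\sigma\sqsubseteq\sigma_{v_i}$, where $\sigma_{v_i}$ is the sequent at $v_i$ in $T_i$.

**Lemma 4.2.** If $\mathcal E$ is uncountable, there is a fork at some pair $(\sigma,q)$ that occurs at a node of a member of $\mathcal E$ under an accepting run from $q_0$.

*Proof.* Let $\mathrm{Rec}(\sigma,q)$ consist of the solutions of $\sigma$ that have an accepting run from $q$ with an infinite branch of the following kind. No priority on the branch exceeds $\Omega(q)$, and infinitely many of its nodes $v$ have state $q$ and satisfy $\sigma\sqsubseteq\sigma_v$.

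Take $T\in\mathcal E$ with an accepting run $r$. Call $u$ *settled* if $T|_u\in\mathrm{Rec}(\sigma_u,r(u))$. Every infinite branch contains a settled node. To see this, go far enough that only recurring states remain, and choose a recurring state $q$ of greatest priority. By Lemma 3.3(2), the sequents at the remaining $q$-nodes have an infinite increasing subsequence. Its first node is settled.

By König's lemma, cutting $T$ at the first settled node of each branch leaves a finite tree. Thus $T$ is determined by a finite partial tree of moves, states at its open leaves, and members of the corresponding sets $\mathrm{Rec}$. If all sets $\mathrm{Rec}$ arising in this way had at most one element, $\mathcal E$ would be countable.

Hence one of them, $\mathrm{Rec}(\sigma,q)$, has distinct members $T_0,T_1$. The priority $\Omega(q)$ is even because their runs are accepting. Choose a clash, and choose $v_0,v_1$ sufficiently far along the two witnessing branches. ∎

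Iterating a fork produces infinitely many clashes, and we do not need to separate all of them. The next lemma separates enough. Write $w\le w'$ if the binary word $w$ is a prefix of $w'$.

**Lemma 4.3 (Two colours suffice).** For each $w\in\{0,1\}^*$, let $S_w$ be a set of zero or two variables. There are a colouring $\kappa$ and a word $w_*$ such that every $w\ge w_*$ has an extension $w'\ge w$ for which $\kappa$ separates $S_{w'}$.

*Proof.* Suppose first that there are $S$ and $w_*$ such that every $w\ge w_*$ has an extension $w'$ with $S_{w'}=S$. Then any colouring that separates $S$ works.

Otherwise, for every $S$, each word has an extension at and beyond which $S$ does not occur. Treat all binary words in turn. At each stage a finite set $F$ of variables has been coloured. Extend the current word once for each subset of $F$, so as to exclude that subset. This reaches a word $w'$ with $S_{w'}\not\subseteq F$. The set $S_{w'}$ has two elements, at least one of them uncoloured, so the partial colouring can be extended to separate it. In the end, colour any remaining variables arbitrarily and let $w_*$ be empty. ∎

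For a state $s$ of $\mathcal B$ of even priority, let $K^\infty(s)$ be the set of trees that have an accepting run from $s$ with a branch that visits $s$ infinitely often and meets no greater priority.

**Proposition 4.2 (Uncountability).** The following are equivalent.

1. $\mathcal E$ is uncountable.
2. For some useful state $s$ of even priority, $K^\infty(s)$ contains two apart trees.
3. $|\mathcal E|=2^{\aleph_0}$.

*Proof.* (1)⇒(2). Take the fork at $(\sigma,q)$ given by Lemma 4.2. We define sequents $\tau_w\sqsupseteq\sigma$ for all binary words $w$, starting from $\tau_\varepsilon=\sigma$.

Given an injective homomorphism $\sigma\to\tau_w$, apply Lemma 3.2 node by node to carry $T_0,T_1$ to solutions $T^w_0,T^w_1$ of $\tau_w$. Skeletons are unchanged, so $r_0,r_1$ are still accepting runs. Equal moves have equal images and distinct moves have distinct images, so $u$ is still a clash. Let $S_w$ be its support. Let $\tau_{wi}$ be the sequent at $v_i$ in $T^w_i$. Then $\sigma\sqsubseteq\sigma_{v_i}\sqsubseteq\tau_{wi}$, and the construction continues.

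Take $\kappa$ and $w_*$ from Lemma 4.3, and colour everything by $\kappa$. Apply Lemma 3.4(1) to the member of $\mathcal E$ in which $(\sigma,q)$ occurs. This gives a useful state $s_\varepsilon=(\rho_\varepsilon,q)$ with $\tau_\varepsilon\preceq\rho_\varepsilon$. Given $s_w=(\rho_w,q)$ with $\tau_w\preceq\rho_w$, transfer $r_i$ to a run on $\mathrm{sk}_\kappa(T^w_i)$ from $s_w$. Its state at $v_i$ has the form $s_{wi}=(\rho_{wi},q)$ with $\tau_{wi}\preceq\rho_{wi}$. All the states $s_w$ are useful.

Choose $z\ge w_*$ so that the finite set $\{s_w\mid w\ge z\}$ is as small as possible. Each of its elements then occurs beyond every extension of $z$. Choose $w\ge z$ such that $\kappa$ separates $S_w$, and put $s=s_w$.

For $i=0,1$, choose an infinite binary sequence that begins with $wi$ and along which $s$ occurs infinitely often. Splice the transferred runs along this sequence, starting with the run on $\mathrm{sk}_\kappa(T^w_i)$. The result is a tree $t_i\in K^\infty(s)$. Since $v_i$ is deeper than $u$, splicing leaves the path to $u$ intact. By Lemma 3.1(2), $t_0$ and $t_1$ are apart at $u$.

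(2)⇒(3). Let $t_0,t_1\in K^\infty(s)$ be apart at $u$. On the witnessing branch of each, choose a node with state $s$ that is deeper than $u$. For every infinite binary sequence $i_1i_2\cdots$, splice $t_{i_1},t_{i_2},\dots$ at these nodes. The resulting trees belong to $K(s)$. They are pairwise apart, as one sees in the first piece at which the sequences differ.

Graft them at an occurrence of $s$ in one fixed accepting run from an initial state. Lemmas 3.4(2) and 3.1(1) turn the resulting trees into $2^{\aleph_0}$ distinct members of $\mathcal E$. There are at most $2^{\aleph_0}$ solutions altogether.

(3)⇒(1) is immediate. ∎

Condition (2) is effective. Let $\mathcal B_s$ extend $\mathcal B$ by a marked copy of each state whose priority is at most that of $s$. Its new transitions come from those of $\mathcal B$ by marking the source and exactly one target. Give priority $2$ to the marked copy $\bar s$ of $s$, and priority $1$ to the other marked states. In an accepting run from $\bar s$, the marks trace a branch as in the definition of $K^\infty(s)$. Conversely, any such branch can be marked. Hence $K(\bar s)=K^\infty(s)$, and condition (2) asks whether $\bar s\mathrel{\#}\bar s$ holds in $\mathcal B_s$.

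### 4.3 The counting theorem

**Theorem 4.1 (Counting the solutions of $\Pi_1$ sequents).** Let $\sigma_0$ be a $\Pi_1$ sequent and $\mathcal A$ a nondeterministic parity automaton on its skeletons. The number of solutions of $\sigma_0$ whose skeleton is accepted by $\mathcal A$ belongs to $\mathbb N\cup\{\aleph_0,2^{\aleph_0}\}$. It is computable from $\sigma_0$ and $\mathcal A$.

*Proof.* Construct $\mathcal B$. Using Lemma 3.5, test condition (I) and condition (2) of Proposition 4.2. If (I) fails, compute the number by Lemma 4.1, whose base case is decidable by Lemma 3.4. If (2) holds, the number is $2^{\aleph_0}$. In the remaining case it is $\aleph_0$. ∎

**Corollary 4.1.** For $\Pi_1$ sequents, the numbers of inhabitants, of solutions and of infinite solutions are computable. So is the number of solutions whose skeleton satisfies a given monadic second-order sentence. In particular, the four problems of [7] are decidable for $\Pi_1$ sequents.

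*Proof.* Use Example 2.1, and Rabin's effective translation of monadic second-order sentences on trees into tree automata, which may be taken to be parity automata [18]. ∎

## 5 Complexity of the problems for LJP

### 5.1 Counting in polynomial space

**Theorem 5.1 (Counting in $\mathsf{LJP}$).** If $\sigma_0$ is propositional, the cardinality in Theorem 4.1 can be computed with working space polynomial in the sizes of $\sigma_0$ and $\mathcal A$. A finite cardinality is written in binary on a write-only output tape.

*Proof.* There are no eigenvariable nodes. A state of $\mathcal B$ therefore consists of a set $\Theta\subseteq O\times\{0,1\}$ of declarations and one of at most $m=5n^2|Q|$ further data. States have polynomial size, and the transitions from a state can be listed in polynomial time. No transition decreases $\Theta$. The same holds for $\mathcal B_s$, with $2m$ in place of $m$.

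*Liveness.* Call the states with a given $\Theta$ a *layer*. A layer has polynomially many states and polynomially many *exits*, by which we mean targets of its transitions that have a larger set of declarations. Determine recursively which exits are live.

Form an automaton from the layer and its exits. Give each live exit a transition without children on a dummy letter, and give the other exits no transition. A state of the layer is live in this automaton iff it is live in the original one, because runs can be cut at their first exits and completed from them. The small automaton can be tested in NP, hence in polynomial space. The recursion has depth at most $2n+1$, so liveness is in PSPACE.

*Finite, countable or uncountable.* Edges of the state and pair graphs, and terminal pairs, are now recognizable in polynomial space. By Savitch's theorem, so is reachability in these graphs. Enumerating the initial states and the states $s$, we can test both conditions used in Theorem 4.1.

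*The finite number.* Along a path in the pair graph, the pair of declaration sets changes at most $4n$ times. We may therefore take

$$H=(4n+1)m^2,$$

which also works for the state graph. The recursion of Lemma 4.1 now has polynomial depth, and its sequents have at most $n+2H$ declarations. All its values are at most $(n+2H+2)^{2^{2H}}$, so they can be padded to a common, exponentially bounded number of bits. Each value is a sum of exponentially many products of at most two values from the next level.

The sum of the products of a list of pairs of binary numbers is computable in logarithmic space. Run this algorithm at each level without storing its exponentially long input. Whenever it needs an input bit, recompute that bit recursively. Each level uses polynomial space, there are polynomially many levels, and the base case consists of liveness tests. ∎

Recomputing bits on demand is the usual technique for polynomial-space counting; compare [11]. The output convention is necessary. With two declarations of $a_0$, and one of $a_{i-1}\supset a_{i-1}\supset a_i$ for each $1\le i\le k$, the goal $a_k$ has $2^{2^k}$ solutions. The output can still be compared with a given number as it is produced. For instance, uniqueness of the accepted solution is in PSPACE.

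### 5.2 The generic predicates on forests

The decision procedures of [7] are instances of a scheme of predicates on forests. The *forest* $\mathcal S(\sigma)$ of a propositional sequent is, corecursively, the formal sum over its moves $\mu$ of $\mu(\mathcal S(\sigma_1^\mu),\dots,\mathcal S(\sigma_k^\mu))$.

The scheme [7, Section 3.4] takes connectives $\circledcirc,\circledast\in\{\wedge,\vee\}$ and a parameter predicate $U$. On the forests $\mathcal S(\sigma)$, the predicate it defines is the least solution of

$$p(\sigma)=\mathop{\circledast}_{\mu}\Bigl(\bigl(\mathop{\circledcirc}_i\,p(\sigma^\mu_i)\bigr)\ \overline{\circledcirc}\ \bigl(\mathop{\overline{\circledcirc}}_i\,U(\mathcal S(\sigma^\mu_i))\bigr)\Bigr),$$

where the bar exchanges $\wedge$ and $\vee$. Call a predicate *generated* if it is obtained from the two constant predicates by finitely many applications of this scheme and of complementation. All the concrete instances of the scheme in [7] are generated.

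**Proposition 5.1.** Given a sequent $\sigma$ of $\mathsf{LJP}$ and the description of a generated predicate, one can decide in polynomial space whether $\mathcal S(\sigma)$ satisfies the predicate.

*Proof.* Work without colours. Propositional sequents with the same reduced diagram have the same set of tuples of reduced premises. Both connectives are idempotent. By induction on the description, and then on the approximations of the least solution, $p(\sigma)$ depends only on $\mathrm{red}\,\sigma$.

Each layer gives polynomially many monotone Boolean equations. Their parameters are values of $p$ in larger layers, and values of $U$ in the same or larger layers. Compute these recursively and solve the equations by iteration. Each recursive call enlarges the layer or shortens the description, so the depth is polynomial. ∎

### 5.3 Lower bounds

**Theorem 5.2.** The following problems for $\mathsf{LJP}$ are PSPACE-complete: existence of an inhabitant, finiteness of the set of inhabitants, existence of a solution, existence of an infinite solution, and countability of the set of solutions. Hardness holds already for negatively polarized implicational sequents.

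*Proof.* Membership follows from Theorem 5.1 and Example 2.1. For hardness we adapt the familiar encoding of quantified Boolean formulas [16, 19], making sure that the search terminates.

Let $\Phi=\mathsf Q_1y_1\cdots\mathsf Q_ky_k.\,(D_1\wedge\dots\wedge D_l)$, where the $D_j$ are clauses. Let $\Gamma$ declare the following formulas over distinct atoms:

- $(t_i\supset g_i)\supset g_{i-1}$ and $(f_i\supset g_i)\supset g_{i-1}$, if $\mathsf Q_i=\exists$;
- $(t_i\supset g_i)\supset(f_i\supset g_i)\supset g_{i-1}$, if $\mathsf Q_i=\forall$;
- $d_1\supset\dots\supset d_l\supset g_k$;
- $t_i\supset d_j$ if $y_i$ is a literal of $D_j$, and $f_i\supset d_j$ if $\neg y_i$ is.

On any branch of a search for $\Gamma\vdash g_0$, the atomic goals come in the order $g_0,\dots,g_k$, then some $d_j$, then some $t_i$ or $f_i$. Hence all solutions are finite.

At the goal $g_i$, the additional declarations encode an assignment to $y_1,\dots,y_i$. The goal $g_k$ is solvable iff this assignment satisfies every clause. By downward induction on $i$, the sequent $\Gamma\vdash g_0$ is solvable iff $\Phi$ is true.

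Take new atoms $z$ and $e$. Let $\Gamma'$ add one declaration of $g_0\supset z\supset e$, one of $z$, and two of $z\supset z$. None of them can be used successfully in solving $g_0$. A solution of $\Gamma'\vdash e$ consists of a solution for $g_0$ and a solution for $z$, and the latter is an arbitrary finite or infinite binary word.

If $\Phi$ is false, $\Gamma'\vdash e$ has no solution. If $\Phi$ is true, it has $\aleph_0$ inhabitants and $2^{\aleph_0}$ infinite solutions. Since PSPACE is closed under complement, all five problems are hard. ∎

## 6 Applications to the intuitionistic systems LJT and LJQ

We use the propositional systems $\mathsf{LJT}$ and $\mathsf{LJQ}$ exactly as defined in [7, Section 5]. That section gives a negative translation of the former and a positive translation of the latter into $\mathsf{LJP}$. It proves that each induces a bijection between the solutions of a sequent and those of its translation, under which finite solutions correspond to finite solutions. Both translations are computable in polynomial time. On implicational formulas, the negative one is the polarization used above.

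**Corollary 6.1.** For sequents of $\mathsf{LJT}$ and of $\mathsf{LJQ}$, the numbers of inhabitants, of solutions and of infinite solutions are computable in polynomial working space. For $\mathsf{LJT}$, the five problems of Theorem 5.2 are PSPACE-complete.

*Proof.* Compose the translations with Theorem 5.1. The hard sequents of Theorem 5.2 are translations of $\mathsf{LJT}$ sequents. ∎

For $\mathsf{LJQ}$ the situation is different. In the rest of this section, letters denote unpolarized formulas. The system has sequents $\Gamma\vdash[C]$ and $\Gamma\Longrightarrow C$. The rules for the first form are as follows:

- $\Gamma\vdash[a]$ is an axiom for each declaration of $a$ in $\Gamma$;
- $\Gamma\vdash[A\supset B]$ follows from $\Gamma,A\Longrightarrow B$;
- $\Gamma\vdash[A_1\wedge A_2]$ follows from both $\Gamma\Longrightarrow A_i$;
- $\Gamma\vdash[A_1\vee A_2]$ follows from either $\Gamma\vdash[A_i]$.

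The sequent $\Gamma\Longrightarrow C$ follows from $\Gamma\vdash[C]$, or by a left rule for a formula declared in $\Gamma$:

- for $A\supset B$, from $\Gamma\vdash[A]$ and $\Gamma,B\Longrightarrow C$;
- for $A_1\wedge A_2$, from either $\Gamma,A_i\Longrightarrow C$;
- for $A_1\vee A_2$, from both $\Gamma,A_i\Longrightarrow C$;
- for $\bot$, from no premise.

**Theorem 6.1 (Complexity for $\mathsf{LJQ}$).** In this system, existence of an inhabitant and finiteness of the set of inhabitants are PSPACE-complete. Existence of a solution and existence of an infinite solution are decidable in polynomial time.

*Proof.* The first two problems are in PSPACE by Corollary 6.1. The system is sound and complete for intuitionistic provability [7], so inhabitation is hard by [16].

For a new atom $b$, the sequent $x:b\vee b\Longrightarrow A$ is inhabited iff $A$ is provable, as one sees by substituting a theorem for $b$. Any inhabitant can be enlarged by another case distinction on $x$. The sequent thus has finitely many inhabitants iff $A$ is unprovable, so finiteness is hard too.

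For the problems about solutions, define the *disjuncts* of a formula by splitting its outermost disjunctions until none remains. Call $\Gamma$ *looping* if it declares a conjunction, a disjunction, or an implication $A\supset B$ in which some disjunct of $A$ is an implication, a conjunction or an atom declared in $\Gamma$. This property can be checked in polynomial time, and extensions of a looping context are looping.

If $\Gamma$ is looping, every $\Gamma\Longrightarrow C$ has an infinite solution. Apply the left rule for a declaration that witnesses the property. In the case of an implication, continue from $\Gamma\vdash[A]$ by selecting the witnessing disjunct and applying its rule. At least one premise is left open, and all open premises have the form $\Gamma'\Longrightarrow C'$ with $\Gamma'\supseteq\Gamma$. Repeating this step gives an infinite solution. Every infinite branch of it passes infinitely many left rules, as required in [7].

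If $\Gamma$ is not looping, the left rules for conjunction and disjunction are unavailable. For each declared $A\supset B$, all disjuncts of $A$ are $\bot$ or undeclared atoms, so $\Gamma\vdash[A]$ has no solution. A solution of $\Gamma\Longrightarrow C$ must therefore use the rule for $\bot$ or pass to $\Gamma\vdash[C]$.

Both questions can now be answered by one recursion on the succedent, which stops at sequents $\Gamma\Longrightarrow C$ with $\Gamma$ looping. A rule contributes a solution iff all its premises are solvable. It contributes an infinite solution iff, in addition, one of its premises has an infinite solution. Each subformula occurrence of the original succedent is visited at most twice, and contexts stay of linear size. ∎

## 7 Final remarks

**On the contribution.** The four decision problems of [7] are special cases of one counting problem. That problem is computable for $\Pi_1$ sequents, and computable in polynomial working space for propositional ones. The embeddings into $\mathsf{LJP}$ give tight complexity bounds for $\mathsf{LJT}$. For $\mathsf{LJQ}$, left rules that can be repeated forever bring the two existence problems about solutions down to polynomial time.

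**Discussion.** The two main theorems have different scopes for good reasons. Provability for $\Pi_1$ formulas is hard for co-2-NEXPTIME [14], which stands in the way of a first-order version of Theorem 5.1. Provability is undecidable already at level $\Delta_2$ of the Mints hierarchy [15], so Theorem 4.1 needs some restriction on quantifiers. Note also that we count syntactic solutions, as in [7], without identifying them modulo permutations of inferences. Our automata inspect origins of variables, but not the binding relation itself.

**On related work.** The passage from proofs to skeletons follows the grammars of Takahashi, Akama and Hirokawa [17] and of Dowek and Jiang [4]. There a finite scheme stands for finitely many proofs, which suffices for finiteness questions. Example 2.2 shows that infinite skeletons lose more information. The polynomial-space bound exploits the monotone growth of contexts, as the classical inhabitation algorithms do [19]. Bárány, Kaiser and Rabinovich [2] extended Niwiński's theorem to cardinality quantifiers in monadic logic over trees. As they point out, definable families need not be analytic, so the perfect set theorem does not directly supply a trichotomy such as the one in Theorem 4.1.

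**On future work.** We have not determined the complexity of counting for $\Pi_1$ sequents. For countability of the set of solutions in $\mathsf{LJQ}$, we have only the PSPACE upper bound.

## A Appendix on the notion of solution in Section 2

In [7], a solution is a coinductively typed term, taken modulo bisimilarity and renaming of bound variables, in which every infinite branch passes infinitely many constructors $\mathsf{coret}$. Given the sequent, a typed term determines its tree of moves. Conversely, the tree of moves determines the term, including its type annotations. It remains to see that every tree of moves satisfies the condition on branches.

Let the weight of a sequent be the number of atoms, connectives, shifts and quantifiers outside its context. Every move other than $\mathsf{coret}$ lowers the weight, except for $\ulcorner\cdot\urcorner$, $\mathsf{dlv}$ and $\mathsf{ret}$, which preserve it. By inspection of Figure 1, none of these three can immediately follow one of the three. Hence a path that avoids $\mathsf{coret}$ is finite.
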